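\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Efin}{\mathcal{E}_{\mathrm{fin}}}
\newcommand{\Eaut}{\mathcal{E}_{\mathrm{aut}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Fuel}{\mathsf{Fuel}}
\newcommand{\Reg}{\mathsf{Reg}}
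\newcommand{\Dbl}{\mathsf{Dbl}}
\newcommand{\Cnt}{\mathsf{Cnt}}
\newcommand{\go}{\mathrm{go}}
\newcommand{\stp}{\mathrm{stop}}

\begin{document}
\title{The Existence of Finite Memory Autocratic Strategies\\ Is Undecidable in Discounted Two-State Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autocratic strategy fixes the expected total utility of a game exactly, whatever the opponent does. For discounted multi-state games with deterministic transitions, Palasciano showed that the values enforced by opponent agnostic strategies form a closed interval, can be approximated by an algorithm, and need only finite memory. We show that no such theory exists for general finite memory strategies. For every rational discount factor, it is undecidable whether a two-state game with finitely many actions and rational utilities has an autocratic strategy that depends on a bounded number of past rounds. This holds even when every value in $[0,1]$ is known to be enforceable with unbounded memory. It is also undecidable whether a given value can be enforced by a finite automaton with deterministic updates. When more states are allowed, the values enforceable with finite memory can form any bounded effectively open set. It follows that the required memory has no computable bound, and that the supremum of these values can be an uncomputable number.
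\end{abstract}

\section{Introduction}

When two players meet repeatedly, each can answer the other's past behaviour, and so each has some control over the other's payoff. Press and Dyson \cite{PD} found that in the repeated Prisoner's Dilemma this control can be exact. A player who remembers only the previous round can impose a linear relation on the expected payoffs, and the opponent cannot break it. McAvoy and Hauert \cite{MH} extended these zero-determinant strategies to general action spaces and called them \textbf{autocratic}.

A basic problem is to tell from the description of a game whether such a strategy exists. For games with a single state there are good answers. Ueda \cite{U22} gave a necessary and sufficient condition for zero-determinant strategies. Dimou and McAvoy \cite{DM} gave a polynomial time test for enforceability in discounted games. Their strategies store the previous mixed action, which is a real parameter.

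In many models of cooperation the players also change their environment, so that the game has several states \cite{HSCN,Su}. Palasciano \cite{Pal} studied autocratic strategies in discounted games of this kind with deterministic transitions. He treated the \textbf{opponent agnostic} strategies, under which the expected future utility given the current joint action does not depend on the opponent's part of it. The values they enforce form a closed interval whose endpoints solve min-max equations and can be approximated by iteration. Each value can be enforced with a memory bounded in terms of the game graph. He left the general case open.

Later work has developed zero-determinant strategies for stochastic games \cite{McA}. Without discounting, exact existence conditions are known for fair memory-$1$ zero-determinant strategies in a periodic Prisoner's Dilemma \cite{NU}, and for pure strategies under deterministic transitions \cite{U26}. Nakamura and Ueda \cite{NU} point out that a general existence condition is missing. In the verification literature, Chen et al.\ \cite{CFKSTU} gave conditions for achieving an exact expected payoff in turn-based stopping games.

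We return to Palasciano's model and drop the opponent agnostic assumption. We show that no condition which can be checked by an algorithm characterizes the existence of finite memory autocratic strategies, even with two states.

The closest undecidability results we know concern finite-state Nash equilibria with payoff constraints in stochastic games with many players \cite{UW}, and pure strategies in stochastic games with several objectives \cite{CFKSW}. We borrow from them the idea of storing a computation in expected payoffs and checking it along alternative branches of play. Here there are two players, one scalar utility and no chance moves. The main difficulty is that the autocrat may randomize, and so may blend different steps of a computation.

\subsection{Description of the Results}

A strategy has \textbf{memory $n$} if its mixed action depends only on the last $n$ rounds. It has \textbf{finite memory} if it has memory $n$ for some $n$. For a game $\G$, let $\En(\G)$ be the set of values that the autocrat can enforce. Let $\En_n(\G)$, $\Efin(\G)$ and $\Eaut(\G)$ be the values enforceable with memory $n$, with finite memory, and by a finite automaton with deterministic updates. Then
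\begin{align*}
\En_1 \subset \En_2 \subset \cdots \subset \Efin \subset \Eaut \subset \En .
\end{align*}
Throughout, the discount factor is an arbitrary fixed rational $\lambda\in(0,1)$. All games have finitely many states and actions, simultaneous moves, deterministic transitions and rational utilities.

Our main result, Theorem \ref{THM_main}, turns an instance of the halting problem into a two-state game with $\En=[0,1]$ and
\begin{align*}
\Efin=\begin{cases} [0,1] & \text{if the computation halts,}\\ \varnothing & \text{if it does not.}\end{cases}
\end{align*}
Theorem \ref{THM_automata} uses a different two-state game to show that membership in $\Eaut$ is undecidable as well.

Theorem \ref{THM_universal} concerns the shape of $\Efin$. A set of reals is \textbf{effectively open} if it is the union of a computably enumerable family of open intervals with rational endpoints. We show that every bounded effectively open set equals $\Efin(\G)$ for some game $\G$, now with more than two states.

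Section \ref{SEC_algo} draws the consequences. No computable function of the game bounds the memory that is needed. No algorithm approximates $\sup\Efin$, even for three-state games. The numbers that occur as $\sup\Efin$ are exactly the limits of bounded increasing computable sequences of rationals. There is also one fixed game in which it is undecidable whether a given rational value lies in $\Efin$.

These results concern exact enforcement, and our games have large action sets and carefully chosen utilities. We make no claim about single-state games, two-action games, generic utilities, undiscounted payoffs, or automata with randomized updates.

\subsection{Outline of the Proofs}

After every history that can occur, an autocratic strategy must continue to enforce some value. We call it the \textbf{promise}. Each action of the opponent gives one equation relating the current promise, the current mixed action and the next promises. Our main tool, Theorem \ref{THM_scheme}, uses these equations to make the autocrat choose a point in a prescribed polytope. The next promises are then prescribed ratios of affine functions of that point.

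We would like the promise to record the state of a computation and the point to record the rule applied next. A polytope, however, also contains mixtures of rules. To deal with them we add \textbf{audits}. If a single rule is used, the promises following the audits depend only on which rule it is. If rules are mixed, these promises determine the whole point.

Now take two histories with different promises and extend both by the same rounds. A finite memory strategy must eventually make the promises equal. Mixing rules passes the difference on to an audit. Among all pairs of histories that end in audits, consider one whose difference disappears soonest. Along this pair the autocrat cannot mix rules while the difference lasts, so the pair traces a correct and finite computation. Conversely, if the computation halts, the autocrat can restart it after every audit and needs to remember only its last two runs.

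For Theorem \ref{THM_universal} we use a second effect of finite memory. If the opponent can make a state pass its promise back to itself, then all visits to that state carry the same promise. Such a state is a global variable. We impose a Diophantine equation on these variables, and we use audits to force them close to integer multiples of a common unit.

\section{Game Theoretical Background and Notation}

\subsection{Multi-State Games}

A \textbf{game} $\G$ has a finite set of states and an initial state. In state $s$ the autocrat and the opponent simultaneously choose actions $x\in\X_s$ and $y\in\Y_s$ from finite sets. The rational utility $U(x,y;s)$ is received and play moves to the state $T(x,y;s)$. As in \cite{Pal}, we write $U_\lambda\defeq(1-\lambda)U$.

A \textbf{round} is a triple $(s,x,y)$. A \textbf{history} is a finite sequence of consecutive rounds starting at the initial state. We write $hu$ for the history $h$ followed by the rounds $u$, and $|u|$ for the length of $u$. The empty history is $\varnothing$, and $\N=\{0,1,2,\ldots\}$.

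A behavioural strategy $\p$ of the autocrat assigns a mixed action $p_{\cdot|h}$ to each history $h$. Its probabilities may be arbitrary reals. Strategies $\q$ of the opponent are defined in the same way. We say that $\p$ is autocratic and \textbf{enforces} $v$ if
\begin{align*}
V(\p,\q)\defeq\E_{\p,\q}\sum_{k=0}^\infty\lambda^kU_\lambda(x_k,y_k;s_k)=v\qquad\forall\:\q .
\end{align*}
The set $\En(\G)$ of enforceable values is convex. Indeed, a private initial lottery between two autocratic strategies enforces the corresponding average, and by Kuhn's theorem it is equivalent to a behavioural strategy.

\begin{defn}
Let $n\geq1$. A strategy $\p$ has \textbf{memory $n$} if $p_{\cdot|hu}=p_{\cdot|h'u}$ whenever $hu$ and $h'u$ are histories and $|u|=n$. It is an \textbf{automaton} if its mixed action is a function of the current state and of a variable with finitely many values, which is updated deterministically from its previous value and the round just played.
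\end{defn}

A history is \textbf{$\p$-accessible} if $\p$ gives positive probability to each action of the autocrat in it. The following lemma is a form of \cite[Theorem 2.1]{Pal}. The use of continuation values as promises is standard; see \cite{APS}.

\begin{lem}[Bellman-type equation]
\label{LEM_bellman}
A strategy $\p$ enforces $v$ iff there is a bounded function $w$ on the $\p$-accessible histories such that $w(\varnothing)=v$ and, for each accessible $h$ ending in a state $s$,
\begin{align}
\label{EQN_bellman}
w(h)=\sum_{x:\,p_{x|h}>0}p_{x|h}\Big[U_\lambda(x,y;s)+\lambda\,w\big(h(s,x,y)\big)\Big]\qquad\forall\:y\in\Y_s .
\end{align}
If $\p$ enforces $v$, one may take $w(h)$ to be the value enforced by the continuation $\p|h$.
\end{lem}

\begin{proof}
Suppose $w$ exists, fix $\q$, and let $h_K$ be the history after $K$ rounds. By (\ref{EQN_bellman}), the expectation of $\sum_{k<K}\lambda^kU_\lambda(x_k,y_k;s_k)+\lambda^Kw(h_K)$ does not depend on $K$. Letting $K\to\infty$ gives $V(\p,\q)=v$.

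Conversely, suppose $\p$ enforces $v$, and let $h$ be accessible. Let the opponent play the actions listed in $h$ while play follows $h$, an arbitrary strategy $\q'$ after $h$, and a fixed strategy if play departs from $h$. Then
\begin{align*}
v=C+\lambda^{|h|}\,\mathbb{P}(h)\,V(\p|h,\q'),
\end{align*}
where $C$ and $\mathbb{P}(h)>0$ do not depend on $\q'$. So $\p|h$ enforces a value $w(h)$, and $|w(h)|\leq\max|U|$. Taking a $\q'$ that begins with $y$ gives (\ref{EQN_bellman}).
\end{proof}

\subsection{Schemes}

We will describe our games by the constraints they place on promises.

\begin{defn}
A \textbf{scheme} has a finite set of nodes, one of which is the root. Each node $s$ has a nonempty polytope $P_s$ with rational vertices, a rational affine function $v_s$ on $P_s$, and finitely many \textbf{tests}. A test $j$ at $s$ consists of a target node $s'$ and rational affine functions $N_j$ and $D_j$, with $D_j\geq0$ on $P_s$. We write it as $[N_j:D_j]\to s'$, or as $N_j\to s'$ if $D_j=1$.
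\end{defn}

A \textbf{path} is a finite sequence of consecutive tests starting at the root.

\begin{defn}
A \textbf{solution} consists of a nonempty prefix-closed set $W$ of paths and a point $\xi(h)\in P_s$ for each $h\in W$, where $s$ is the node at which $h$ ends. The \textbf{promise} at $h$ is $w(h)\defeq v_s(\xi(h))$. For every test $j$ at $s$ we require the following.
\begin{enumerate}
\item If $D_j(\xi(h))>0$, then $hj\in W$ and $w(hj)=N_j(\xi(h))/D_j(\xi(h))$. We say that $j$ \textbf{sends} this promise.
\item If $D_j(\xi(h))=0$, then $hj\notin W$ and $N_j(\xi(h))=0$.
\end{enumerate}
The \textbf{value} of the solution is $w(\varnothing)$. The solution is \textbf{$n$-forgetful} if $w(hu)=w(h'u)$ whenever $hu,h'u\in W$ and $|u|\geq n$.
\end{defn}

\begin{theorem}[Realizing schemes]
\label{THM_scheme}
From a scheme one can compute a game, whose states are the nodes and one absorbing state $\bot$ of utility $0$, with the following properties.
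\begin{enumerate}
\item[(a)] A strategy enforcing $v$ gives a solution of value $v$. If the strategy has memory $n$, the solution is $n$-forgetful. If the strategy is an automaton, $w$ has finite range.
\item[(b)] If there is a solution of value $v$, then $v\in\En$. If $\xi(hu)=\xi(h'u)$ whenever $hu,h'u\in W$ and $|u|=n$, then $v\in\En_n$. If $w$ has finite range, then $v\in\Eaut$.
\end{enumerate}
\end{theorem}

\begin{proof}
The initial state is the root. At $\bot$ each player has one action. At a node $s$ the autocrat has one action for each vertex $e$ of $P_s$, an action $x_j$ for each test $j$, and a spare action. For an affine function $f$, put $\hat f(e)\defeq2f(e)$ on vertices and $\hat f\defeq0$ on the other actions. Fix a rational $\gamma>0$ with $\gamma\sum_jD_j\leq\frac12$ on $P_s$. The opponent has actions $y_*$ and $y_\circ$, and two actions $y_j'$ and $y_j$ for each test. Define
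\begin{align*}
U_\lambda(x,y;s)\defeq\hat v_s(x)+
\begin{cases}
0 & y=y_*,\\
\hat1(x)-1 & y=y_\circ,\\
\gamma\hat D_j(x)-\mathbf{1}\{x=x_j\} & y=y_j',\\
-\lambda\gamma\hat N_j(x) & y=y_j.
\end{cases}
\end{align*}
The joint action $(x_j,y_j)$ leads to the target of $j$. All other joint actions lead to $\bot$. So the histories that avoid $\bot$ are the paths of the scheme.

The value enforced at $\bot$ is $0$. Write $\langle\cdot\rangle$ for the mean under $p_{\cdot|h}$. After the equation for $y_*$ is subtracted from the others, the system (\ref{EQN_bellman}) at a path $h$ reads
\begin{align}
\label{EQN_four}
w(h)=\langle\hat v_s\rangle,\qquad \langle\hat1\rangle=1,\qquad p_{x_j|h}=\gamma\langle\hat D_j\rangle,\qquad p_{x_j|h}\,w(hj)=\gamma\langle\hat N_j\rangle .
\end{align}
The left side of the last equation means $0$ when $p_{x_j|h}=0$.

(a) Let $W$ be the set of accessible paths, and let $w(h)$ be the value enforced by $\p|h$. The second equation in (\ref{EQN_four}) says that the vertices have total probability $\frac12$. Hence $\xi(h)\defeq2\sum_ep_{e|h}\,e$ lies in $P_s$, and $\langle\hat f\rangle=f(\xi(h))$ for every affine $f$. The other equations now say that we have a solution. If $\p$ has memory $n$, then $\p|hu=\p|h'u$ for $|u|\geq n$. If $\p$ is an automaton, it has finitely many continuations. The claims about $w$ follow.

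(b) For every $\xi\in P_s$ fix a representation of $\xi$ as a convex combination of vertices. Let $\mu_s(\xi)$ be the mixed action that gives each vertex half its weight, gives $x_j$ probability $\gamma D_j(\xi)$, and gives the rest to the spare action. Play $\mu_s(\xi(h))$ at each $h\in W$. The accessible paths are then exactly those in $W$, and (\ref{EQN_four}) holds on them. By Lemma \ref{LEM_bellman} the strategy enforces $v$, however it is defined elsewhere.

Suppose $\xi$ depends only on the last $n$ tests. At a path whose last $n$ tests are also the last $n$ tests of some $h\in W$, play as at $h$. At all remaining paths outside $W$, play a fixed action of the current state. This strategy has memory $n$.

Suppose $w$ has finite range. For each pair of a node and a promise that occurs in the solution, select one point used with that pair. Its tests lead to pairs that also occur. Always using the selected points gives a solution of value $v$, and the resulting strategy only needs to store the current pair.
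\end{proof}

\section{Enforceable Values and Finite Memory Strategies}

\subsection{Autocratic Strategies}

We use the following form of the halting problem. A \textbf{FRACTRAN instance} is a finite list of positive fractions in lowest terms and a positive integer $b_0$. Starting from $b_0$, one repeatedly multiplies the current integer by the first fraction in the list whose denominator divides it. The instance \textbf{halts} if at some point there is no such fraction. Conway \cite{Con} showed that these instances simulate all programs, so that halting is undecidable.

\begin{theorem}[Finite memory in two-state games]
\label{THM_main}
Fix a rational $\lambda\in(0,1)$. From a FRACTRAN instance one can compute a game $\G$ with two states, one of them absorbing, such that $\En(\G)=[0,1]$ and the following hold.
\begin{enumerate}
\item[(a)] If the instance halts, then $\En_n(\G)=[0,1]$ for some $n$.
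\item[(b)] If it does not halt, then $\Efin(\G)=\varnothing$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Automata in two-state games]
\label{THM_automata}
Fix a rational $\lambda\in(0,1)$. From a FRACTRAN instance one can compute a two-state game $\G$ with $\En(\G)=[0,1]$, and a rational $v_0\in(0,1)$, such that $v_0\in\Eaut(\G)$ iff the instance halts.
\end{theorem}

\begin{theorem}[Universality]
\label{THM_universal}
Fix a rational $\lambda\in(0,1)$. For every bounded effectively open set $O\subset\R$ there is a game $\G$, with finitely many states and actions and rational utilities, such that $\Efin(\G)=O$.
\end{theorem}

Theorems \ref{THM_main} and \ref{THM_universal} rest on the same lemma. To state it we need two definitions.

\begin{defn}
For a finite set $C$, let $\Delta_C$ be the simplex of nonnegative vectors $(\alpha_c,\beta_c)_{c\in C}$ whose entries sum to $1$. Put $t_c\defeq\alpha_c+\beta_c$. A point is \textbf{pure of type $c$} if $t_c=1$. The \textbf{audits} are the functions
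\begin{align*}
0,\qquad 1,\qquad 1-t_c,\qquad \frac{1-t_c}{1+\alpha_c}\qquad(c\in C).
\end{align*}
\end{defn}

Each audit is a ratio $N/D$ of affine functions with $0\leq N\leq1\leq D\leq2$. At a pure point it equals $0$ or $1$, and its value depends only on the type.

\begin{defn}
A \textbf{discrepancy} in a solution is a pair $(h,h')$ of paths in $W$ that end at the same node and have $w(h)\neq w(h')$. Its \textbf{depth} is the supremum of $|u|$ over all $u$ such that $(hu,h'u)$ is a discrepancy.
\end{defn}

In an $n$-forgetful solution all depths are less than $n$. If $(h,h')$ has finite depth and $(hu,h'u)$ is a discrepancy with $u$ nonempty, then the latter has smaller depth.

\begin{lem}[Audits]
\label{LEM_audit}
Consider an $n$-forgetful solution that reaches a node $s$ whose polytope is $\Delta_C$, or the product of $\Delta_C$ with a box. Suppose there are an injective map $\iota:[0,1]\to\R$ and, for each audit $A$, a test $j_A$ from $s$ to $s$ that sends $\iota(A(\xi(g)))$ from every $g\in W$ ending at $s$.

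Then there is a discrepancy $(h,h')$ at $s$, with $w(h)\in\iota([0,1])$, that has the following property. Whenever $hu,h'u\in W$ end at $s$, the $\Delta_C$-components of $\xi(hu)$ and $\xi(h'u)$ are equal or are pure of the same type.
\end{lem}

\begin{proof}
Call a discrepancy audited if each of its two paths ends with one of the tests $j_A$. If $g\in W$ ends at $s$, the two constant audits give the audited discrepancy $(gj_0,gj_1)$. Let $(h,h')$ be an audited discrepancy of least depth.

Let $hu,h'u\in W$ end at $s$. If some audit $A$ differed at $\xi(hu)$ and $\xi(h'u)$, then $(huj_A,h'uj_A)$ would be an audited discrepancy of smaller depth. So all audits agree at these points. They therefore have the same $t_c$ for every $c$, and the same $\alpha_c$ whenever $t_c<1$. Either some $t_c$ equals $1$, or the two components coincide.
\end{proof}

\subsection{Two-State Games}

The computation will be carried by a single real number, according to rules of the following kind.

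\begin{defn}
A \textbf{rule} $c$ consists of an interval $J_c=[J_c^-,J_c^+]\subset[0,1]$ with rational endpoints and a finite, possibly empty, list of \textbf{calls}. A call is an injective map $\varphi=g_1/g_2:J_c\to[0,1]$, where $g_1$ and $g_2$ are rational affine functions and $g_2>0$ on $J_c$. A \textbf{program} is a finite set of rules.

A \textbf{derivation} of a set $B$ is a finite tree, defined inductively. It consists of a rule $c$ with $B\subset J_c$ and a derivation of $\varphi(B)$ for every call $\varphi$ of $c$. A point $v$ is \textbf{derivable} if $\{v\}$ has a derivation. A \textbf{chain} is a sequence of points, each obtained from the previous one by a call that is defined there.
\end{defn}

A derivation of a set also serves for its subsets. The proof of the next lemma is deferred to Section \ref{SEC_fractran}.

\begin{lem}[Simulation]
\label{LEM_program}
From a FRACTRAN instance one can compute a program $\Pi$ and a rational closed interval $I$ of positive length with the following properties. The interval $I$, the intervals of the rules and the images of the calls all lie in $(0,\frac12)$. Moreover:
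\begin{enumerate}
\item[(a)] If the instance halts, then $I$ has a derivation.
\item[(b)] If some point of $I$ is derivable, then the instance halts.
\item[(c)] No chain starting in $I$ visits a point twice.
\end{enumerate}
\end{lem}

Every program $C$ defines a scheme with one node and polytope $\Delta_C$. For an affine function $g$ of one variable, put $g^c\defeq\alpha_c\,g(J_c^-)+\beta_c\,g(J_c^+)$. The promise function is
\begin{align*}
\sum_{c\in C}\big(\alpha_cJ_c^-+\beta_cJ_c^+\big),
\end{align*}
and each call $g_1/g_2$ of each rule $c$ gives the test $[g_1^c:g_2^c]$. Both entries of this test vanish when $t_c=0$. The promises of the pure points of type $c$ fill $J_c$, and if $J_c$ has positive length the promise determines the point. At such a point with promise $v$, each call $\varphi$ of $c$ sends $\varphi(v)$. All promises lie in $[0,1]$. By Theorem \ref{THM_scheme}, this scheme, with any further tests, is realized by a two-state game.

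\begin{proof}[Proof of Theorem \ref{THM_main}]
Take $\Pi$ and $I$ from Lemma \ref{LEM_program}, and let $\iota:[0,1]\to I$ be the increasing affine bijection. Let $C$ consist of $\Pi$ and a \textbf{restart} rule $\rho$, with interval $[0,1]$ and the single call $\iota$. To the scheme of $C$ add, for each audit $A=N/D$, the test
\begin{align*}
j_A=\big[\iota(0)D+(\iota(1)-\iota(0))N:D\big],
\end{align*}
which sends $\iota(A)$. Let $\G$ be the resulting game. Using the restart rule at every path gives a solution of any value in $[0,1]$. So $\En(\G)=[0,1]$.

(a) Fix a derivation of $I$ in $\Pi$, and let $H$ be the largest number of calls on one of its branches. For each rule and each promise in its interval, fix a pure point of that type with that promise. Call a test an \textbf{entry} if it is an audit or the call of $\rho$. Entries send promises in $I$.

Given $v\in[0,1]$, we build a solution from these pure points. At the empty path use $\rho$ with promise $v$, so that the first test of every path is an entry. After each entry, start again at the top of the derivation. That is, if the last entry sent $z\in I$ and was followed by the calls $u$, use the rule found at position $u$ of the derivation. The current promise is the image of $z$ under these calls, so it lies in the interval of that rule. This defines a solution of value $v$.

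Here $|u|\leq H$. The point used depends only on $z$ and $u$, and its type depends only on $u$. Any $2H+2$ consecutive tests contain two entries. So the last $2H+2$ tests of a path show its last two entries, the calls $u'$ between them, and $u$. The last entry is then an audit, since $\rho$ is used only at the empty path. It was applied at a pure point whose type is determined by $u'$. Hence these tests determine $z$, and with it the current point. By Theorem \ref{THM_scheme}(b), $v\in\En_{2H+2}(\G)$.

(b) Suppose $\En_n(\G)\neq\varnothing$. Then there is an $n$-forgetful solution. Let $(h,h')$ be the discrepancy given by Lemma \ref{LEM_audit}. We claim that $w(hu)$ is derivable in $C$ whenever $(hu,h'u)$ is a discrepancy, and we prove this by induction on its depth.

The points $\xi(hu)$ and $\xi(h'u)$ have different promises, so they are pure of the same type $c$. In particular $w(hu)\in J_c$. Each call $\varphi$ of $c$ sends the promises $\varphi(w(hu))$ and $\varphi(w(h'u))$. These differ because $\varphi$ is injective, so they belong to a discrepancy of smaller depth. By induction $\varphi(w(hu))$ is derivable, and the claim follows.

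Taking $u$ empty shows that the point $w(h)\in I$ is derivable in $C$. Among all derivations of points of $I$, choose one of least size. It does not use $\rho$, since below $\rho$ there would be a smaller derivation of a point of $I$. So it is a derivation in $\Pi$, and the instance halts by Lemma \ref{LEM_program}(b).
\end{proof}

\begin{rem}
The proofs of Lemma \ref{LEM_audit} and of part (b) only need one audited discrepancy of finite depth. If the instance does not halt, the discrepancy $(j_0,j_1)$ therefore has infinite depth in every solution. By (\ref{EQN_four}), different promises require different mixed actions. So every autocratic strategy depends on the opening round at arbitrarily late times. Access to the round number would not help a finite memory autocrat.
\end{rem}

An automaton can remember the opening round forever. For automata we therefore need another way to exclude mixtures.

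\begin{proof}[Proof of Theorem \ref{THM_automata}]
Let $C$ consist of $\Pi$ and three rules without calls, whose intervals are $\{0\}$, $\{\frac12\}$ and $\{1\}$. To the scheme of $C$ add the test $[1+2t_c:2+t_c]$ for every $c\in C$. It sends $\psi(t_c)$, where $\psi(t)\defeq(1+2t)/(2+t)$. We have $\psi(0)=\frac12$, $\psi(1)=1$ and
\begin{align}
\label{EQN_psi}
\frac{1+t}{2}<\psi(t)<1\qquad\text{for }0<t<1 .
\end{align}
Every $v\in[0,1]$ is the promise of a mixture of the rules $\{0\}$ and $\{1\}$, and such a mixture sends only promises in $[0,1]$. So $\En(\G)=[0,1]$. Let $v_0$ be the left endpoint of $I$.

Suppose the instance halts. Take the finitely many points in a derivation of $v_0$, together with $\frac12$ and $1$. Each is the promise of a pure point whose tests send only promises in this set. This gives a solution of value $v_0$ with finite range, so $v_0\in\Eaut(\G)$.

Conversely, take a solution of value $v_0$ with finite range. Suppose some promise lies in $(\frac12,1)$, and let $v$ be the largest such promise. Let $t$ be the weight of the rule $\{1\}$ at a point of the solution with promise $v$. All other intervals lie in $[0,\frac12]$, so $t\leq v\leq(1+t)/2$. Hence $0<t<1$, and by (\ref{EQN_psi}) the promise $\psi(t)$ lies in $(v,1)$. This is a contradiction.

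So no promise lies in $(\frac12,1)$, and by (\ref{EQN_psi}) every point of the solution is pure. Now follow only calls from the empty path. The promises we meet lie in $(0,\frac12)$, so the rules we meet belong to $\Pi$. Each branch is a chain that starts in $I$ and stays in a fixed finite set. By Lemma \ref{LEM_program}(c) the branches have bounded length. They form a derivation of $v_0$, so the instance halts.
\end{proof}

\subsection{Simulating FRACTRAN}
\label{SEC_fractran}

A derivation of an interval must tolerate an error in its input, and multiplying by a fraction may enlarge this error. We therefore first multiply the initial integer by a power of a large prime, using only additions. Each later step spends one factor of the prime, which makes it a contraction.

\begin{proof}[Proof of Lemma \ref{LEM_program}]
Let $Q$ be a common multiple of the denominators. Let $\pi$ be a prime larger than $Q$, $b_0$ and all the numerators, and put $M\defeq Q\pi$. For $0\leq r<M$ let $f_r$ be the first fraction whose denominator divides $r$. Call $r$ \textbf{terminal} if there is none. Suppose $m$ is coprime to $Q$ and $bm\equiv r\pmod M$. Then a denominator divides $r$ iff it divides $b$. So $r$ is terminal iff the computation stops at $b$, and otherwise the next integer is $bf_r$.

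For $z\in[0,\infty]$ put $\sigma(z)\defeq z/(1+z)$, with $\sigma(\infty)=1$, and define
\begin{align*}
\Int(z)\defeq\frac{1+\sigma(z)}{14},\qquad \Run(z)\defeq\frac{3+\sigma(z)}{14},\qquad \Fuel(z)\defeq\frac{5+\sigma(z)}{14}.
\end{align*}
These maps parametrize three disjoint closed intervals in $(0,\frac12)$. The rules of $\Pi$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ll|l}
Rule & Point & Range & Calls\\ \hline
$1$ & $\Fuel(z)$ & $0\leq z\leq\infty$ & $\Fuel(z+b_0Q)$\\
$2$ & $\Fuel(z)$ & $0\leq z\leq\infty$ & $\Run(z)$\\
$3_r$ & $\Run(z)$ & $r\leq z\leq\infty$ & $\Int((z-r)/M)$ and $\Run(f_rz/\pi)$\\
$4_r$ & $\Run(z)$ & $r\leq z\leq\infty$ & $\Int((z-r)/M)$\\
$5$ & $\Int(z)$ & $1\leq z\leq\infty$ & $\Int(z-1)$\\
$6$ & $\Int(z)$ & $0\leq z\leq1/(2M)$ & none
\end{tabular}
\end{center}
There is a rule $3_r$ for each nonterminal $r$ divisible by $\pi$, and a rule $4_r$ for each terminal $r$. Each call is a composition of invertible linear fractional maps with rational coefficients. It is bounded on the interval of its rule, so its denominator may be taken positive there.

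For $K\in\N$ put $B_K\defeq[K,K+\frac12]$. These intervals are disjoint. Let $I\defeq\Fuel(B_{b_0})$. We use two observations.
\begin{enumerate}
\item[(i)] By rules $5$ and $6$, the point $\Int((z-r)/M)$ is derivable iff $z\in B_K$ for some $K\equiv r\pmod M$. One derivation serves for all $z$ in this $B_K$.
\item[(ii)] If $K'=f_rK/\pi$ is an integer, then $z\mapsto f_rz/\pi$ maps $B_K$ into $B_{K'}$, because $f_r<\pi$.
\end{enumerate}

(a) Suppose the computation is $b_0,\ldots,b_k$ and stops at $b_k$. Choose $\ell\geq k$ with $\pi^\ell\equiv1\pmod Q$, and put $K_i\defeq b_i\pi^{\ell-i}$. Applying rule $1$ exactly $(\pi^\ell-1)/Q$ times and then rule $2$ takes $I$ to $\Run(B_{K_0})$. For $i<k$, the residue $r$ of $K_i$ is nonterminal and divisible by $\pi$. By (i) and (ii), rule $3_r$ reduces $\Run(B_{K_i})$ to a subset of $\Run(B_{K_{i+1}})$. The residue of $K_k$ is terminal, so a rule $4_r$ completes the derivation.

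(b) A derivation of a point of $I$ uses rule $1$ some number of times and then rule $2$. So $\Run(z)$ is derivable for some $z\in B_{b_0m}$ with $m\equiv1\pmod Q$. It suffices to prove the following by induction on the derivation: if $\Run(z)$ is derivable, $z\in B_{bm}$, $\pi\nmid b$ and $m\geq1$ is coprime to $Q$, then the computation started at $b$ halts.

The first rule is $3_r$ or $4_r$, and $bm\equiv r\pmod M$ by (i). If it is $4_r$, the computation stops at $b$. If it is $3_r$, then $\pi$ divides $bm$ and hence $m$. The next integer $b'=bf_r$ is not divisible by $\pi$, and $m'=m/\pi$ is coprime to $Q$. By (ii), the second call gives a smaller derivation of a point of $\Run(B_{b'm'})$. So the computation started at $b'$ halts.

(c) Along a chain from $I$ the parameter $z$ stays finite. The chain passes through the ranges of $\Fuel$, $\Run$ and $\Int$ in this order. In the first, $z$ strictly increases. In the second, $z$ is positive and strictly decreases. In the third, $z$ decreases by $1$ at each step.
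\end{proof}

\subsection{Prescribing the Enforceable Values}

We now prove Theorem \ref{THM_universal}. An invertible rational affine change of all the utilities changes the enforced values in the same way. So we may assume $O\subset(0,1)$. By compactness of closed intervals, the set
\begin{align*}
S\defeq\Big\{(k_1,k_2)\in\N^2\ :\ k_2\geq1,\ \Big[\frac{k_1-2}{k_2},\frac{k_1+2}{k_2}\Big]\subset O\Big\}
\end{align*}
is computably enumerable. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat} states that every computably enumerable set of tuples of natural numbers is Diophantine. So there is an integer polynomial $F$ in $m\geq2$ variables such that $(k_1,k_2)\in S$ iff $F(k_1,\ldots,k_m)=0$ for some $k_3,\ldots,k_m\in\N$.

Let $d\defeq\max\{1,\deg F\}$, and let $\tilde F(a,\delta)$ be the homogeneous polynomial $\delta^dF(a/\delta)$. Choose an integer $L\geq2$ such that
\begin{align*}
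|\tilde F(a,\delta)-\tilde F(a',\delta)|\leq(L-1)\max_i|a_i-a_i'|\qquad\forall\:a,a'\in[0,2]^m,\ \delta\in[0,1].
\end{align*}
Consider the following system in the variables $v,a_1,\ldots,a_m,\delta,\varepsilon\in[0,1]$:
\begin{align}
\label{EQN_system}
\tilde F(a,\delta)=0,\qquad L\varepsilon=\delta^d,\qquad -\delta\leq va_2-a_1\leq\delta .
\end{align}
The next lemma replaces integers by reals that are close enough to integers, an idea that goes back to Richardson \cite{Ric}.

\begin{lem}[Rounding]
\label{LEM_round}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose (\ref{EQN_system}) holds, $\varepsilon>0$, and $|a_i-k_i\delta|\leq\varepsilon$ for some $k_1,\ldots,k_m\in\N$. Then $v\in O$.
\item[(b)] For every $v\in O$, the system (\ref{EQN_system}) can be satisfied with $\varepsilon>0$, $a_i=k_i\delta$, $k_i\in\N$ and $a_i+\varepsilon\leq1$ for all $i$.
\end{enumerate}
\end{lem}

\begin{proof}
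(a) We have $\delta>0$ and $k_i\delta\in[0,2]$. Hence $\delta^d|F(k)|=|\tilde F(k\delta,\delta)|\leq(L-1)\varepsilon<\delta^d$. So the integer $F(k)$ is zero, and $(k_1,k_2)\in S$. Since $\varepsilon\leq\delta/2$, we also have $\delta|vk_2-k_1|\leq\delta+2\varepsilon\leq2\delta$. Thus $v\in O$.

(b) For large $k_2$ and $k_1=\lfloor vk_2\rfloor$, the pair $(k_1,k_2)$ lies in $S$. Extend it to a zero $k$ of $F$. Take $\delta=1/(1+\max_ik_i)$, $a_i=k_i\delta$ and $\varepsilon=\delta^d/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_universal}]
We describe a scheme in four parts. With each part we record what it forces in an $n$-forgetful solution.

\medskip
\noindent\underline{Registers}. The root has coordinates $v,a_1,\ldots,a_m,\delta,\varepsilon\in[0,1]$ and promise $v$. No test returns to it. For each $\theta$ among $a_1,\ldots,a_m,\delta,\varepsilon$ there is a node $\Reg_\theta$ with one coordinate $z\in[0,1]$, promise $z$, and the single test $z\to\Reg_\theta$. The root has the test $\theta\to\Reg_\theta$.

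Any two paths in $W$ that end at $\Reg_\theta$ can be extended by $n$ copies of its test, without changing their promises. So in an $n$-forgetful solution every promise at $\Reg_\theta$ equals the number $\theta$ chosen at the root.

\medskip
\noindent\underline{Products}. Let $f$ be an affine function with values in $[0,2]$ on the polytope of some node. We may adjoin to this node a coordinate $g\in[0,2]$ and the test $[g:f]\to\Reg_\theta$. In an $n$-forgetful solution this forces $g=\theta f$ at every visit, including those with $f=0$. Whenever a product $\theta f$ appears below, it stands for such a coordinate.

Repeating this at the root gives a coordinate for each monomial in (\ref{EQN_system}). The system is linear in these coordinates, and we add it to the constraints defining the root polytope. That polytope contains the origin, so it is nonempty. The root point of an $n$-forgetful solution now satisfies (\ref{EQN_system}).

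\medskip
\noindent\underline{Positivity}. The node $\Dbl$ has polytope $\{(z,z'):0\leq z\leq z'\leq1,\ z'\leq2z\}$, promise $z$, and the single test $z'\to\Dbl$. The root has the tests $1\to\Dbl$ and $\varepsilon\to\Dbl$. After $n$ further tests, the first promise is still $1$ and the second is at most $2^n\varepsilon$. So $\varepsilon\geq2^{-n}$ in an $n$-forgetful solution.

\medskip
\noindent\underline{Counters}. For each $i\leq m$ there is a node $\Cnt_i$, and the root has the test $a_i\to\Cnt_i$. Its polytope is $\Delta_{\{\go,\stp\}}$ with product coordinates adjoined. Its promise is
\begin{align*}
\beta_\go+\delta\,t_\go+\varepsilon\,\beta_\stp .
\end{align*}
It has the \textbf{decrement} test $[\beta_\go:t_\go]\to\Cnt_i$. For each audit $A=N/D$ it also has the test $[a_iD+\varepsilon N:D]\to\Cnt_i$.

In an $n$-forgetful solution, the promise at $\Cnt_i$ is a function of the simplex component alone. At a pure point of type $\go$, the decrement lowers the promise by $\delta$. At a pure point of type $\stp$, the promise lies in $[0,\varepsilon]$. The audits send $\iota(A)$, where $\iota(z)=a_i+\varepsilon z$, and $\iota$ is injective since $\varepsilon>0$.

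Take the discrepancy $(h,h')$ of Lemma \ref{LEM_audit}, so that $w(h)\in[a_i,a_i+\varepsilon]$. Its two simplex components differ, so they are pure of the same type. If the type is $\go$, appending the decrement gives another discrepancy, to which the same reasoning applies. The depth is finite, so after some number $k_i$ of decrements the type is $\stp$. Then $w(h)-k_i\delta\in[0,\varepsilon]$, and hence $|a_i-k_i\delta|\leq\varepsilon$.

\medskip
Let $\G$ be the game that realizes this scheme. By Theorem \ref{THM_scheme}(a) and Lemma \ref{LEM_round}(a), we have shown that $\Efin(\G)\subset O$.

Conversely, let $v\in O$, and choose the root point by Lemma \ref{LEM_round}(b). Give every product coordinate its intended value, and always use the point $\theta$ at $\Reg_\theta$. At $\Dbl$ use $z'=\min\{1,2z\}$. After $n_0\defeq\lceil\log_2(1/\varepsilon)\rceil$ of its own tests, the point there is $(1,1)$.

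At $\Cnt_i$ we use only pure points. Call the root's test to $\Cnt_i$ and the audits of $\Cnt_i$ entries. Each entry then sends $k_i\delta+\varepsilon z$ with $z\in\{0,1\}$. After $r<k_i$ further decrements, use the point of type $\go$ with
\begin{align*}
\beta_\go=(k_i-r-1)\delta+\varepsilon z\in[0,1].
\end{align*}
After $k_i$ decrements, use the point of type $\stp$ with $\beta_\stp=z$. This defines a solution of value $v$.

The point used at $\Cnt_i$ depends only on $z$ and $r$, and its type depends only on $r$. The last $2k_i+2$ tests of a path ending at $\Cnt_i$ contain its last two entries. The later one is an audit, and the number of decrements between the two determines the value $z$ of that audit. So at every node the point depends only on the last
\begin{align*}
n\defeq\max\big\{n_0+1,\ 2\max_ik_i+2\big\}
\end{align*}
tests. By Theorem \ref{THM_scheme}(b), $v\in\En_n(\G)$.
\end{proof}

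\subsection{Examples}

Very small schemes already behave differently from the opponent agnostic case.

\begin{exmp}
Take one node with coordinate $z\in[0,1]$, promise $z$, and one test that sends $z/2$. The only solution of value $v$ has promises $v,v/2,v/4,\ldots$ The resulting two-state game has $\En=[0,1]$ and $\Efin=\Eaut=\{0\}$.
\end{exmp}

\begin{exmp}
Take a root with coordinate $v\in[0,1]$, promise $v$, and the tests $v\to\Dbl$ and $1\to\Dbl$. The arguments given for $\Dbl$ above show that the resulting three-state game has $\En=[0,1]$ and
\begin{align*}
[2^{1-n},1]\subset\En_n\subset[2^{-n},1].
\end{align*}
So $\Efin=(0,1]$ is not closed, and no single memory length serves for all of its values.
\end{exmp}

\section{Consequences for Algorithms}
\label{SEC_algo}

For a given memory length, the enforceable values can be computed by standard methods.

\begin{lem}
\label{LEM_fixed_n}
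The set $\En_n(\G)$ is a finite union of compact intervals with algebraic endpoints, and it can be computed from $\G$ and $n$.
\end{lem}

\begin{proof}
A memory-$n$ strategy is a list of mixed actions indexed by finitely many contexts: the histories shorter than $n$ and the sequences of $n$ consecutive rounds. Against it, the opponent faces a finite discounted Markov decision process on these contexts. Let $w^+$ and $w^-$ be the unique functions on contexts that satisfy (\ref{EQN_bellman}) with the maximum, respectively the minimum, over $y$ taken on the right. Then $w^+(\varnothing)$ and $w^-(\varnothing)$ are the largest and smallest values of $V(\p,\q)$ \cite[Chapter 6]{Put}. The triples $(\p,w^+,w^-)$ with $w^+(\varnothing)=w^-(\varnothing)$ form a compact semialgebraic set defined over the rationals, and $\En_n(\G)$ is a projection of it. The claim follows from effective quantifier elimination \cite{Tar}.
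\end{proof}

One can therefore search through $n=1,2,\ldots$ for a strategy enforcing a given rational value. The first corollary says that one cannot know when to stop.

\begin{cor}[Undecidability]
Fix a rational $\lambda\in(0,1)$, and consider the two-state games with $\En(\G)=[0,1]$.
\begin{enumerate}
\item[(a)] No algorithm decides whether $\Efin(\G)\neq\varnothing$. Given also a rational $v$, no algorithm decides whether $v\in\Efin(\G)$, and none decides whether $v\in\Eaut(\G)$.
\item[(b)] There is no computable function $n(\G)$ on these games such that $\Efin(\G)\neq\varnothing$ implies $\En_{n(\G)}(\G)\neq\varnothing$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) follows from Theorems \ref{THM_main} and \ref{THM_automata}. A function as in (b), together with Lemma \ref{LEM_fixed_n}, would contradict (a).
\end{proof}

Nor can the extreme values be approximated, as they are in \cite{Pal} for opponent agnostic strategies.

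\begin{cor}[Inapproximability]
Fix a rational $\lambda\in(0,1)$. No algorithm distinguishes the three-state games with $\Efin=\{0\}$ from those with $\Efin=[0,1]$.
\end{cor}

\begin{proof}
Take the game of Theorem \ref{THM_main} and divide its utilities by $\lambda$. Add an initial state of utility $0$, in which the autocrat alone chooses between entering that game and moving to $\bot$. If the instance halts, then $\Efin=[0,1]$. If it does not, then by Lemma \ref{LEM_bellman} a finite memory autocratic strategy cannot enter with positive probability. In that case $\Efin=\{0\}$.
\end{proof}

Finally, we can say exactly which extreme values occur. A real number is \textbf{left computable} if it is the limit of an increasing computable sequence of rationals. Some of these numbers are not computable. An example is $\sum_{k\in Z}4^{-k}$, where $Z\subset\{1,2,\ldots\}$ is computably enumerable but undecidable.

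\begin{cor}[Extreme values and a fixed game]
Fix a rational $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] A real number equals $\sup\Efin(\G)$ for some game with $\Efin(\G)\neq\varnothing$ iff it is left computable.
\item[(b)] There is a single game $\G$ in which $1/k$ is enforceable for every integer $k\geq1$, and in which it is undecidable, given $k$, whether $1/k\in\Efin(\G)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) By Lemma \ref{LEM_fixed_n} we can enumerate the rationals that lie strictly below a point of some $\En_n(\G)$. So $\sup\Efin(\G)$ is left computable. Conversely, let $\omega$ be left computable and let $r<\omega$ be rational. Then $(r,\omega)$ is effectively open, and Theorem \ref{THM_universal} applies.

(b) With $Z$ as above, apply Theorem \ref{THM_universal} to
\begin{align*}
O=(-1,0)\cup(1,2)\cup\bigcup_{k\in Z}\Big(\frac1{k+1/3},\frac1{k-1/3}\Big).
\end{align*}
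Since $\En(\G)$ is convex, it contains $[0,1]$. On the other hand, $1/k\in\Efin(\G)$ iff $k\in Z$.
\end{proof}

\end{document}
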